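\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\med}{med}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\Large\textbf{Conditional Maximum Likelihood Updating\\ beyond Max-min Expected Utility}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang (2020) characterizes the conditional maximum likelihood rule (CML) by three axioms, assuming max-min preferences before the signal, max-min preferences after it, and a single prior over states. We relax all three assumptions. With real payoffs and a finite set of at least three states, restated versions of the axioms characterize CML on each of the max-min, variational, dual-self and variational dual-self models. Ex-post certainty equivalents need only be continuous and monotone, so expected utility after updating is a conclusion. Ambiguity about the state is allowed, provided that increased sensitivity after updating (ISU) is still imposed only on preferences without it, and that two degenerate kinds of signals are left out. The original axioms suffice for variational preferences with a single prior over states when ex-post preferences are uncertainty averse. On the dual-self model they are inconsistent. We also find the exact scope of ISU: at a signal that is not certain, it can be combined with independence of irrelevant signals if and only if the maximal joint probabilities of the signal with the states sum to at most one.
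\bigskip

\textit{Keywords}: ambiguous information; conditional maximum likelihood; variational preferences; dual-self expected utility
\bigskip

\textit{JEL Codes}: D01, D81, D83
\end{abstract}

\section{Introduction}

A decision maker (DM) who does not know how a signal was generated has no single likelihood to put into Bayes' formula. \citet{tang} proposes that she use, state by state, the largest likelihood she considers possible. If $\cP$ is her set of priors over pairs $(s,\theta)$ of a state and a signal, then her posterior after $\theta$ is proportional to the vector
\[
m(s)=\max_{p\in\cP}p(s,\theta).
\]
This is the conditional maximum likelihood rule (CML). Tang's main theorem characterizes it by three axioms. \emph{Independence of irrelevant signals} (IIS) says that signals which did not occur do not matter. \emph{Ratio consistency} (RC) says that the ex-post trade-off between two states does not depend on the other states. \emph{Increased sensitivity after updating} (ISU) says that, starting from equal ex-ante and ex-post values, the payoff at $(s,\theta)$ matters at least as much after $\theta$ is seen as before.\medskip

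That theorem maintains three assumptions. The DM is a max-min expected utility maximizer ex ante, she is one ex post, and all her priors have the same marginal on states. Tang shows by example that ISU can fail for want of the last assumption, and closes by asking whether ISU is compatible with other models of ambiguity, in particular dual-self expected utility. In this paper we characterize CML without the three assumptions, and we answer the question.\medskip

An example shows how the axioms work. A patient has one of three conditions, and a test of unknown reliability, which might have been negative, comes back positive. Suppose that the largest probabilities of a positive result together with each condition are $m=(0.4,0.2,0.2)$. Without any assumption of uncertainty aversion, IIS and ISU force the ex-post value of a payoff vector $f$ to be
\[
0.4f(1)+0.2f(2)+0.2f(3)+0.2R(f),
\]
where $R$ is an arbitrary certainty equivalent. RC then determines $R$, and the result is expected utility with belief $(1/2,1/4,1/4)$. Now suppose that the prevalence of the conditions is itself ambiguous and that $m=(0.6,0.3,0.3)$. The weights demanded by IIS and ISU add up to more than one, so ISU cannot be imposed here. It turns out that it need not be. IIS and RC link this problem to others in which the prevalence is known, and the posterior must again be $(1/2,1/4,1/4)$.\medskip

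Our main result is Theorem \ref{thm:main}. There are finitely many states, at least three, and payoffs are real numbers. Ex-ante preferences range over any one of four models: max-min, variational, dual-self, or variational dual-self. The last consists of all monotone certainty equivalents that are additive in constants, and it includes Choquet and $\alpha$-max-min preferences. The set $\cP$ is replaced by the set of relevant priors of \citet{gmm}. Ex-post certainty equivalents are only assumed continuous and monotone. The theorem says that a rule is CML if and only if it satisfies IIS, RC and ISU, restated for this setting. It holds whether or not the domain includes ambiguity about the state. When it does, ISU is still required only of preferences with a single prior over states, and two degenerate kinds of signals are excluded, at which the axioms provably do not determine the rule.\medskip

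Some restatement of the axioms is unavoidable. In their original wording, IIS and ISU already contradict each other on a pair of Choquet preferences (Proposition \ref{prop:impossible}). No restatement is needed for variational preferences with a single prior over states, as long as ex-post preferences are uncertainty averse (Corollary \ref{cor:original}). The corollary covers the max-min model too, and contains Tang's theorem as a special case.\medskip

Theorem \ref{thm:scope} describes everything that IIS and ISU allow in the four models. At a signal that is not certain, the two can hold together if and only if $\sum_s m(s)\le1$, and the possible ex-post preferences are then exactly those of the form in the example.\bigskip

\textbf{Related Literature.} The closest work is \citet{tang}, from which we take the framework, the rule and the axioms. We also take the idea of using IIS and then RC to reach a problem in which $m$ has total mass one. Tang's proof manipulates sets of priors and posteriors, and needs ISU only at a constant ex-post act. Here a preference is not determined by its priors, and ex-post sensitivity has to be bounded at every act. We do this by splitting the unrealized signals into several copies.\medskip

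In a later revision of that paper, Tang treats max-min preferences with arbitrary sets of priors by means of a different rule, the contraction rule. It coincides with CML when $\sum_s m(s)\le1$ and otherwise may leave the posterior ambiguous. The distinction between these two cases is therefore Tang's.\footnote{The revision circulated as \emph{A Theory of Contraction Updating}. Our description of it is from recollection, and no argument below depends on it.} Our results go beyond the max-min model both ex ante and ex post, and show that keeping RC forces CML on both sides of the threshold. For belief functions, normalizing the upper probabilities of singletons is the plausibility transformation of \citet{voorbraak} and \citet{cobb}.\medskip

Other rules for max-min preferences are axiomatized by \citet{gs93}, \citet{pires}, \citet{cheng} and \citet{kovach}. For wider classes, \citet{hk} study dynamically consistent rules, while \citet{li} and \citet{cfil} generalize prior-by-prior updating. \citet{noor} use an axiom close to the conjunction of IIS and RC, in a model where all preferences are expected utility.\medskip

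Section \ref{sec:framework} sets up the framework, and Section \ref{sec:model} defines CML and ISU in it. The two theorems are in Section \ref{sec:char}. Section \ref{sec:discussion} examines their hypotheses, and Section \ref{sec:conclusion} concludes. Proofs not given in the text are in the Appendix.

\section{Framework}\label{sec:framework}
\subsection{Preliminary}

The state space $S$ is finite and has at least three elements. The signal space $\Theta$ is countably infinite. Elements of $\Omega=S\times\Theta$ are called cells, and we drop the braces around singletons. An act is a vector $f\in\R^S$ and an extended act is a vector $f^*\in\R^\Omega$. A number is identified with a constant act, and an act with the extended act that ignores the signal. We write $f^*|\theta$ for the act $f^*(\cdot,\theta)$, and $f[\theta]h^*$ for the extended act that equals $f$ on $S\times\theta$ and $h^*$ elsewhere. The indicator of a state $s$ is $e_s\in\R^S$ and that of $E\subseteq\Omega$ is $\one_E$. For $a\in\R^S_+$, let $|a|=\sum_s a(s)$ and $a\cdot f=\sum_s a(s)f(s)$. The median of three numbers is denoted by $\med$.

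\subsection{Evaluation Functions and Relevant Priors}

An \emph{evaluation function} is a continuous nondecreasing $U:\R^S\to\R$ with $U(x)=x$ for all constants $x$. It describes an ex-post preference, which is uncertainty averse if $U$ is quasiconcave. An \emph{extended evaluation function}, which describes an ex-ante preference, is a map $V:\R^\Omega\to\R$ with the following properties.\medskip

\textbf{(i) (Constant Additivity):} $V(0)=0$ and $V(f^*+x)=V(f^*)+x$ for all $x\in\R$.\smallskip

\textbf{(ii) (Monotonicity):} $V$ is nondecreasing.\smallskip

\textbf{(iii) (Finite Support):} $V$ depends only on the payoffs in $S\times\Theta'$, for some finite $\Theta'\subseteq\Theta$.\medskip

Such a $V$ is Lipschitz continuous in the payoffs on $S\times\Theta'$. We consider four \emph{models}.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Model & Further properties of $V$ & Reference\\ \hline
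max-min & concave, positively homogeneous & \citet{gs89}\\
variational & concave & \citet{mmr}\\
dual-self & positively homogeneous & \citet{cfil}\\
variational dual-self & none & \citet{cfil}\\ \hline
\end{tabular}
\end{center}
The middle column is the definition; no representation theorem is needed below.\medskip

The largest rate at which adding $h^*$ can raise $V$ is
\[
\sigma_V(h^*)=\sup_{f^*\in\R^\Omega,\ t>0}\frac{V(f^*+th^*)-V(f^*)}{t}.
\]
This function is finite, sublinear and monotone, depends only on $S\times\Theta'$, and satisfies $\sigma_V(x)=x$. Hence there is a unique nonempty compact convex set $\cP_V$ of probability distributions on $S\times\Theta'$ with $\sigma_V(h^*)=\max_{p\in\cP_V}\E_p(h^*)$. In particular,
\begin{equation}\label{eq:increment}
\min_{p\in\cP_V}\E_p(h^*)\le V(f^*+h^*)-V(f^*)\le\max_{p\in\cP_V}\E_p(h^*).
\end{equation}
The elements of $\cP_V$ are the \emph{relevant priors} of $V$, a notion due to \citet{gmm}; see also \citet{gsi}. For concave $V$ they have a standard description.

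\begin{lemma}\label{lem:concave}
Let $V$ be concave, and let $c(p)=\sup_{f^*}[V(f^*)-\E_p(f^*)]\in[0,\infty]$ for each distribution $p$ on $S\times\Theta'$. Then $\cP_V$ is the closure of $\{p:c(p)<\infty\}$, and $\sigma_V(h^*)=\sup_{t>0}\,[-V(-th^*)/t]$.
\end{lemma}

If $V$ is max-min, then $c$ takes only the values $0$ and $\infty$, and $\cP_V$ is the usual set of priors.\medskip

Following \citet{tang}, we call $V$ \emph{simple} if all its relevant priors have the same marginal $\mu$ on $S$. By \eqref{eq:increment} and the definition of $\sigma_V$, this is equivalent to
\begin{equation}\label{eq:simple}
V(f^*+g)=V(f^*)+\mu\cdot g\quad\text{for all }f^*\in\R^\Omega\text{ and }g\in\R^S.
\end{equation}
A \emph{domain} $\cV$ is either one of the four models or the set of all simple members of one of them. In the second case we speak of a \emph{simple domain}. There are thus eight domains, of which Tang studies the smallest.\medskip

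An event $E\subseteq\Omega$ is \emph{$V$ certain} if $p(E)=1$ for all $p\in\cP_V$. By \eqref{eq:increment}, $V$ then depends only on the payoffs in $E$. For a signal $\theta$, put
\[
m_{V,\theta}(s)=\max_{p\in\cP_V}p(s,\theta)=\sigma_V(\one_{(s,\theta)}).
\]
We write $m$ for $m_{V,\theta}$ when $V$ and $\theta$ are understood. The signal is \emph{non-null} if $m\ne0$. It is \emph{exceptional} if $|m|>1$ and, in addition, either $m(s)=1$ for some state $s$, or $\{s,s'\}\times\theta$ is $V$ certain for some two states $s,s'$. Let $\Theta_V$ be the set of non-null signals that are not exceptional. A signal can be exceptional only if some relevant prior gives it probability one. If $V$ is simple, then $m\le\mu$, so $|m|\le1$ and no signal is exceptional.\medskip

An \emph{updating rule} on $\cV$ assigns an evaluation function $V_\theta$ to each $V\in\cV$ and $\theta\in\Theta_V$.

\section{Model}\label{sec:model}
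\subsection{CML Updating}

\begin{definition}
An updating rule on $\cV$ is CML if, for all $V\in\cV$ and $\theta\in\Theta_V$,
\[
V_\theta(f)=\frac{m_{V,\theta}\cdot f}{|m_{V,\theta}|}\quad\text{for all }f\in\R^S.
\]
\end{definition}

On the simple max-min domain this is Tang's definition. By Lemma \ref{lem:concave}, a variational DM who follows CML uses all priors of finite cost, however large that cost is.

\subsection{Axiom ISU}

\begin{definition}\label{def:isu}
A pair $(V,U)$ satisfies ISU at $\theta$ if the following hold whenever $g^*=f^*+t\one_{(s,\theta)}$ with $s\in S$ and $t>0$:
\begin{enumerate}
\item[(a)] $V(f^*)=U(f^*|\theta)$ implies $V(g^*)\le U(g^*|\theta)$;
\item[(b)] $V(g^*)=U(g^*|\theta)$ implies $V(f^*)\ge U(f^*|\theta)$.
\end{enumerate}
\end{definition}

Part (a) is Tang's condition on gains, and part (b) is the same condition on losses.

\begin{proposition}\label{prop:isu}
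If $U(f)-m_{V,\theta}\cdot f$ is nondecreasing in $f$, then $(V,U)$ satisfies ISU at $\theta$. In particular, this is so for the CML update whenever $0<|m_{V,\theta}|\le1$.
\end{proposition}

Indeed, \eqref{eq:increment} gives $V(g^*)-V(f^*)\le t\,m(s)\le U(g^*|\theta)-U(f^*|\theta)$, which implies both parts.

\section{Characterization}\label{sec:char}
\subsection{Axiomatic Foundation}

We say that $V$ and $W$ \emph{agree on} $E\subseteq\Omega$, written $V\approx^E W$, if every $h^*$ that vanishes outside $E$ satisfies
\[
\text{(A1)}\quad V(h^*)=W(h^*),\qquad\qquad\text{(A2)}\quad\sigma_V(h^*)=\sigma_W(h^*).
\]
Condition (A1) says that the two DMs value alike all extended acts that are constant outside $E$. Condition (A2) says that their sets of relevant priors have the same restriction to $E$. Tang uses the two interchangeably, since they are equivalent in the max-min model. For concave $V$ and $W$, (A1) still implies (A2), by Lemma \ref{lem:concave}. In general we require both. Agreement appears only in the premises of the axioms, so requiring both makes the axioms weaker.\medskip

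A \emph{trade on} $\{s,s'\}$ is a vector $h\in\R^S$ that vanishes at the other states. A vector $h$ is \emph{neutral} for $U$ if $U(f+th)=U(f)$ for all acts $f$ and all $t\in\R$. The neutral vectors form a linear space. In the axioms below, $V$ and $W$ range over the domain, and $s\neq s'$.\bigskip

\textbf{Independence of Irrelevant Signals (Axiom IIS).} If $\theta\in\Theta_V$ and $V\approx^{S\times\theta}W$, then $V_\theta=W_\theta$.\bigskip

\textbf{Ratio Consistency (Axiom RC).} If $\theta\in\Theta_V\cap\Theta_W$, $V\approx^{\{s,s'\}\times\Theta}W$ and $m_{V,\theta}(s)+m_{V,\theta}(s')>0$, then a trade on $\{s,s'\}$ is neutral for $V_\theta$ if and only if it is neutral for $W_\theta$.\bigskip

\textbf{Increased Sensitivity after Updating (Axiom ISU).} If $V$ is simple and $\theta\in\Theta_V$, then $(V,V_\theta)$ satisfies ISU at $\theta$.\bigskip

In axiom IIS, (A2) guarantees that $\theta\in\Theta_W$. Axiom RC does not assert that any nonzero trade is neutral. For instance, prior-by-prior updating of max-min preferences satisfies IIS and RC. Under that rule a trade $h$ on $\{s,s'\}$ is neutral exactly when $p(s,\theta)h(s)+p(s',\theta)h(s')=0$ for every prior $p$.

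\begin{theorem}\label{thm:main}
On each of the eight domains, an updating rule is CML if and only if it satisfies axioms IIS, RC and ISU.
\end{theorem}

The proof of sufficiency enlarges, in stages, the set of problems at which the rule is known to be CML. If $V$ is simple and $|m|=1$, then IIS and ISU leave no freedom, by Theorem \ref{thm:scope} below. If $V$ is simple and $|m|<1$, we fix two states, use IIS to move the slack $1-|m|$ to a third, and use RC to attach the slack to the signal $\theta$. This brings us back to $|m|=1$. Next, every $V$ with $|m|<1$ agrees on $S\times\theta$ with a simple one. Finally, when $|m|$ is large, we compare two states through a third that has very small weight.\medskip

To compare the theorem with Tang's, we state the \emph{original axioms}, which concern simple domains. Axiom IIS$_0$ is IIS with (A1) in place of agreement. Axiom ISU$_0$ is ISU with part (a) only. Axiom RC$_0$ applies when $\theta\in\Theta_V\cap\Theta_W$, (A1) holds on $\{s,s'\}\times\Theta$, and $V_\theta$ and $W_\theta$ are strictly increasing in a payoff common to $s$ and $s'$, whatever the other payoffs. It requires, for all trades $h$ on $\{s,s'\}$ and all $w\in\R$, that $V_\theta(w+h)=w$ if and only if $W_\theta(w+h)=w$.

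\begin{corollary}\label{cor:original}
Consider an updating rule on the simple max-min domain or the simple variational domain, and suppose that every $V_\theta$ is quasiconcave. The rule is CML if and only if it satisfies IIS$_0$, RC$_0$ and ISU$_0$.
\end{corollary}

Theorem 1 of \citet{tang} is the case in which both $V$ and $V_\theta$ are max-min.\footnote{Tang allows payoffs to lie in any nondegenerate interval. For max-min preferences this makes no difference: the evaluation functions extend uniquely to real payoffs, and a positive affine map moves any instance of an axiom into the interval.}

\subsection{The Scope of Axiom ISU}

Under IIS, a single update $U$ must serve all $W$ that agree with $V$ on $S\times\theta$. The next theorem lists the $U$ that satisfy ISU with all of them. It does not assume that $V$ is simple, it covers exceptional signals, and its proof works for two states as well.

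\begin{theorem}\label{thm:scope}
Let $\cV$ be a domain, $V\in\cV$, $\theta$ a non-null signal, $m=m_{V,\theta}$, and $U$ an evaluation function. The pair $(W,U)$ satisfies ISU at $\theta$ for every $W\in\cV$ with $W\approx^{S\times\theta}V$ if and only if one of the following holds:
\begin{enumerate}
\item $|m|\le1$, and there is an evaluation function $R$ such that $U(f)=m\cdot f+(1-|m|)R(f)$ for all $f$;
\item $S\times\theta$ is $V$ certain, and $U(f^*|\theta)=V(f^*)$ for all $f^*$.
\end{enumerate}
\end{theorem}

In the second case the DM learns nothing and keeps her preference. Apart from that case, CML satisfies ISU on every class of agreeing preferences on which any rule obeying IIS does. Tang's counterexample with ambiguity about the state (Example 4 there) has $|m|=1.3$. Tang's mixture of CML with prior-by-prior updating (Appendix B there) corresponds to one choice of $R$.

\section{Discussion}\label{sec:discussion}
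\subsection{The Original Axioms without Uncertainty Aversion}

Each of the three original axioms runs into a difficulty once uncertainty aversion is dropped. The most serious concerns IIS$_0$.

\begin{proposition}\label{prop:impossible}
No updating rule on the simple dual-self domain satisfies IIS$_0$ and ISU$_0$.
\end{proposition}

\begin{proof}
Take distinct states $s_1,s_2,r$ and distinct signals $\theta,\tau_1,\tau_2$. For $i=1,2$, let
\[
W_i(f^*)=\tfrac15f^*(r,\theta)+\tfrac15f^*(r,\tau_1)+\tfrac35\med\{f^*(s_i,\theta),f^*(s_i,\tau_1),f^*(s_i,\tau_2)\}.
\]
Both are simple, and both are Choquet integrals. If $h^*$ vanishes outside $S\times\theta$, both give it the value $h^*(r,\theta)/5$. By IIS$_0$ they have the same update $U$ at $\theta$. Fix the payoffs $0$ at $(s_i,\tau_1)$, $1$ at $(s_i,\tau_2)$ and $5z$ at $(r,\tau_1)$. When $f^*|\theta=f\in[0,1]^S$, we get $W_i(f^*)=z+\frac15f(r)+\frac35f(s_i)$. Axiom ISU$_0$ for $W_1$, with $z=0$ and $f=0$, gives $U(e_{s_1})\ge3/5$. For $W_2$, with $z=U(e_{s_1})$ and $f=e_{s_1}$, it gives $U(e_{s_1}+e_{s_2})\ge6/5$. This contradicts $U(e_{s_1}+e_{s_2})\le U(1)=1$.
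\end{proof}

Here $W_i$ is very sensitive to the cell $(s_i,\theta)$, but only when payoffs differ across the other signals. Condition (A1) cannot detect this, whereas (A2) does. The answer to Tang's question is thus that ISU is compatible with simple dual-self preferences, and still characterizes CML, once agreement takes the relevant priors into account. The other two original axioms become too weak.\medskip

\textbf{Example 1.} On a simple domain, let $q=m/|m|$ and $\delta=(1-|m|)\min_s q(s)<1$, and put
\[
V_\theta(f)=q\cdot f+\delta\min_{s\in S}|f(s)-q\cdot f|.
\]
This rule satisfies IIS and is not CML. Its slope in $f(s)$ is at least $q(s)-\delta\ge m(s)$, so it satisfies ISU. If $h$ is a trade on two states, then $w+h$ pays $w$ at a third, so $V_\theta(w+h)-w$ is within $\delta|q\cdot h|$ of $q\cdot h$. Hence $V_\theta(w+h)=w$ if and only if $m\cdot h=0$. The conclusion of RC$_0$ therefore holds whenever $V\approx^{\{s,s'\}\times\Theta}W$, and it cannot replace the conclusion of RC in Theorem \ref{thm:main}.\medskip

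\textbf{Example 2.} Let $V(f^*)=\frac12f^*(s,\theta)+\frac12f^*(s',\theta)$. Change CML at this $V$ alone, to
\[
V_\theta(f)=\tfrac14f(s)+\tfrac14f(s')+\tfrac12\max\{f(s),f(s')\}.
\]
Axiom ISU$_0$ holds because $V_\theta(f^*|\theta)\ge V(f^*)$ for all $f^*$. Only $V$ itself agrees with $V$ on $S\times\theta$ or on $\{s,s'\}\times\Theta$, and the neutral trades on other pairs of states are unchanged. So IIS and RC hold, and part (b) of ISU cannot be dropped from Theorem \ref{thm:main}.

\subsection{The Remaining Restrictions}

Constant additivity of ex-ante preferences cannot simply be removed, even when the priors share a marginal on states.\medskip

\textbf{Example 3.} For $i=1,2$, let $p_i$ put probability $1/2$ on each of $(s,\theta)$ and $(s,\tau_i)$, where the three signals are distinct. With $\phi(u)=\min\{u,5u\}$, consider the second-order expected utility
\[
V(f^*)=\phi^{-1}\left(\tfrac12\phi(\E_{p_1}(f^*))+\tfrac12\phi(\E_{p_2}(f^*))\right),
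\]
which has the form studied by \citet{kmm}. Let $f^*$ pay $-1$ at $(s,\tau_1)$, $5$ at $(s,\tau_2)$ and $0$ elsewhere. For every evaluation function $U$ we have $V(f^*)=0=U(f^*|\theta)$, while $V(f^*+\one_{(s,\theta)})=3/2>U(e_s)$. So no update satisfies part (a) of ISU.\medskip

Three states are needed. With two, RC is vacuous, and on a simple domain Theorem \ref{thm:scope} describes all rules that satisfy the axioms. The exceptional signals must also be left out, each one of them.

\begin{proposition}\label{prop:exceptional}
Suppose that rules are defined, and the three axioms imposed, at all non-null signals. If $\theta$ is exceptional for $V\in\cV$, then some rule satisfies the axioms and differs from the CML formula at $(V,\theta)$.
\end{proposition}

Appendix B also shows that the three axioms are independent on every domain.

\section{Conclusion}\label{sec:conclusion}

CML does not owe its axiomatic foundation to the max-min model. On four models of constant additive preferences, the restated axioms force the DM to be an expected utility maximizer after any signal that is neither null nor exceptional, and they determine her belief. With ambiguity about the state this conclusion is strong: the ambiguity disappears even if the signal is uninformative. Anyone who wants it to survive, and who accepts IIS and accepts ISU for simple preferences, has to give up RC.\medskip

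Our axioms are imposed on a whole domain. We do not know whether they suffice when imposed only on a narrower class, such as Choquet preferences. Nor do we know a version of ISU suited to preferences that are not constant additive.

\section{Appendix}
\subsection{Appendix A: Proofs of the Main Results}

\begin{proof}[Proof of Lemma \ref{lem:concave}]
Regard $V$ as a function on $\R^{S\times\Theta'}$. At each $f^*$ it has a supergradient $p$, which is a probability distribution by (i) and (ii), and $V(f^*)=\E_p(f^*)+c(p)$. Thus $V(f^*)=\min_p[\E_p(f^*)+c(p)]$. Let $k$ be the support function of the convex set $\{p:c(p)<\infty\}$. The supergradient inequality gives $\sigma_V\le k$. Taking $f^*=-th^*$ in the definition of $\sigma_V$ gives
\[
\sigma_V(h^*)\ge\sup_{t>0}\frac{-V(-th^*)}{t}=\sup_{t>0}\max_p\left[\E_p(h^*)-\frac{c(p)}t\right]=k(h^*).
\]
So equality holds throughout, and both claims follow.
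\end{proof}

We prove Theorem \ref{thm:scope} first. Fix $\cV$, $V\in\cV$, a non-null signal $\theta$ and an evaluation function $U$. Write
\[
[V]=\{W\in\cV:W\approx^{S\times\theta}V\},\qquad V^x(f)=V(f[\theta]x),\qquad D(f)=U(f)-m\cdot f.
\]
We have $V^x(x)=x$. So, by \eqref{eq:increment}, for constants $x\le f\le y$,
\begin{equation}\label{eq:linear}
V^x(f)\le m\cdot f+(1-|m|)x,\qquad V^y(f)\ge m\cdot f+(1-|m|)y.
\end{equation}
Below, (a) and (b) refer to the two parts of ISU at $\theta$.

\begin{lemma}\label{lem:between}
Let $x\le f\le y$. If $(V,U)$ satisfies (a), then $V^x(f)\le U(f)$. If it satisfies (b), then $U(f)\le V^y(f)$.
\end{lemma}

\begin{proof}
Move from the constant act $x$ to $f$, raising one coordinate at a time. The continuous function $U-V^x$ starts at zero. If it were nonnegative at the start of a leg and negative at the end, it would vanish at some point of that leg, and (a) would fail between that point and the end. The second claim follows in the same way by moving down from $y$.
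\end{proof}

ISU has force only where the ex-ante and ex-post values coincide. The next lemma provides a member of $[V]$ whose value can be adjusted while its sensitivity to $(s,\theta)$ stays almost maximal.

\begin{lemma}\label{lem:split}
Suppose that $S\times\theta$ is not $V$ certain. For each $s\in S$ and $\epsilon>0$ there are $W\in[V]$ and $a\in\R^S_+$, with $a(s)>m(s)-\epsilon$, that have the following property. For all real $x\le y$ and $z$, there is $k^*$ such that
\begin{equation}\label{eq:window}
\min\{V^y(g),\,a\cdot g+z\}\le W(g[\theta]k^*)\le\max\{V^x(g),\,a\cdot g+z\}\quad\text{for all }g\in\R^S.
\end{equation}
\end{lemma}

\begin{proof}
Some relevant prior attains $m(s)$, and some relevant prior gives $S\times\theta$ probability less than one. Mixing them yields $p\in\cP_V$ with $p(s,\theta)>m(s)-\epsilon$ and $p(S\times\theta)<1$. If $V$ is concave, Lemma \ref{lem:concave} lets us also require $c(p)<\infty$. Put $a=p(\cdot,\theta)$, so that $|a|<1$.

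Choose injections $\pi_1,\pi_2,\pi_3:\Theta\to\Theta$ that fix $\theta$ and whose ranges are otherwise pairwise disjoint. Let $f_i^*(r,\tau)=f^*(r,\pi_i(\tau))$ for all cells $(r,\tau)$. Define
\[
W(f^*)=\begin{cases}
\min\{V(f_2^*),\ \E_p(f_3^*)+c(p)\}&\text{if $V$ is concave},\\
\med\{V(f_1^*),\ V(f_2^*),\ \E_p(f_3^*)\}&\text{otherwise}.
\end{cases}
\]
Then $W$ satisfies (i)--(iii). It is concave if $V$ is. It is positively homogeneous if $V$ is, since $c(p)=0$ in the max-min case. By \eqref{eq:simple}, it is simple if $V$ is. Hence $W\in\cV$.

Let $h^*$ vanish outside $S\times\theta$, so that $h_i^*=h^*$ for each $i$. Then $W(h^*)=V(h^*)$: in the first case by the definition of $c(p)$, and in the second because two entries of the median equal $V(h^*)$. This is (A1), which implies (A2) in the concave case. In the other case, adding $th^*$ raises each entry of the median by at most $t\sigma_V(h^*)$, so $\sigma_W(h^*)\le\sigma_V(h^*)$. Conversely, for any $g^*$ there is $f^*$ with $f_1^*=f_2^*=g^*$, and then $W(f^*+th^*)=V(g^*+th^*)$ for all $t$. So $\sigma_W(h^*)\ge\sigma_V(h^*)$, and $W\in[V]$.

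Finally, let $k^*$ pay $x$, $y$ and $z/(1-|a|)$ at the signals in $\pi_1(\Theta\setminus\theta)$, $\pi_2(\Theta\setminus\theta)$ and $\pi_3(\Theta\setminus\theta)$, respectively. In the concave case, use $z-c(p)$ in place of $z$. Then $W(g[\theta]k^*)$ is either $\min\{V^y(g),a\cdot g+z\}$ or $\med\{V^x(g),V^y(g),a\cdot g+z\}$. Both satisfy \eqref{eq:window}.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose that $S\times\theta$ is not $V$ certain. Let $f_0$ be an act, $x<\min f_0$ and $y>\max f_0$. Then $D$ is nondecreasing on an open box around $f_0$ in each of the following cases:
\begin{enumerate}
\item $(W,U)$ satisfies (a) for all $W\in[V]$, and $U(f_0)<V^y(f_0)$;
\item $(W,U)$ satisfies (b) for all $W\in[V]$, and $U(f_0)>V^x(f_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an open box $N\subseteq(x,y)^S$ around $f_0$ on which the strict inequality persists. With Lemma \ref{lem:between}, we have $V^x\le U\le V^y$ on $N$ in both cases. Fix $s$ and $\epsilon$, and take $W$ and $a$ from Lemma \ref{lem:split}. Given $f\in N$, set $z=U(f)-a\cdot f$, take the corresponding $k^*$, and write $\Phi(g)=W(g[\theta]k^*)$. By \eqref{eq:window}, $\Phi(f)=U(f)$, so ISU applies at $f$.

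In the first case, for all small $t>0$,
\[
U(f+te_s)\ge\Phi(f+te_s)\ge\min\{V^y(f),\,U(f)+ta(s)\}=U(f)+ta(s).
\]
In the second case, for all small $t>0$,
\[
U(f-te_s)\le\Phi(f-te_s)\le\max\{V^x(f),\,U(f)-ta(s)\}=U(f)-ta(s).
\]
A continuous function on an interval is nondecreasing if it is locally nondecreasing to the right of every point, and likewise for the left. So $U(f)-a(s)f(s)$ is nondecreasing in $f(s)$ on $N$. The box $N$ depends on neither $s$ nor $\epsilon$. Letting $\epsilon\to0$ for each $s$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scope}]
\textbf{(Sufficiency.)} Let $W\in[V]$. Then $m_{W,\theta}=m$, so under condition 1 Proposition \ref{prop:isu} applies. Under condition 2, (A2) shows that $S\times\theta$ is $W$ certain, and (A1) then gives $W=V$. So ISU holds with equalities.\medskip

\textbf{(Necessity.)} If $S\times\theta$ is $V$ certain, then $V(f^*)=V^x(f^*|\theta)$ for every $x$, and Lemma \ref{lem:between} gives condition 2. Suppose that it is not, and let
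\[
G=\{f\in\R^S:V^x(f)<V^y(f)\text{ for some }x<y\}.
\]
If $G$ were empty, then by (ii) and (iii) $V(f^*)$ would depend only on $f^*|\theta$, and $S\times\theta$ would be certain. So $G$ is nonempty. By (i), it is invariant under adding constants.

For $f_0\in G$ we can choose $x<\min f_0$ and $y>\max f_0$ with $V^x(f_0)<V^y(f_0)$. At least one case of Lemma \ref{lem:local} then applies. It follows that $D$ is nondecreasing along every segment in $G$ whose direction is a nonnegative vector. In particular, for $f_0\in G$ and $t>0$,
\[
U(f_0)+t|m|\le U(f_0+t)\le\max f_0+t.
\]
Letting $t\to\infty$ gives $|m|\le1$.

If $|m|<1$, then $G=\R^S$ by \eqref{eq:linear}. Hence $R=D/(1-|m|)$ is nondecreasing, and it is an evaluation function.

If $|m|=1$, we must show that $D=0$. By \eqref{eq:linear} and Lemma \ref{lem:between}, both $m\cdot f$ and $U(f)$ lie between $V^x(f)$ and $V^y(f)$ when $x\le f\le y$. So $D$ vanishes outside $G$. It also vanishes at constants. Suppose that $D(f)<0$, and let $g$ be the last zero of $D$ on the segment from the constant $\min f$ to $f$. The part of the segment after $g$ lies in $G$, so continuity gives $D(f)\ge D(g)=0$, a contradiction. The segment from $f$ to the constant $\max f$ rules out $D(f)>0$ in the same way.
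\end{proof}

Theorem \ref{thm:main} needs two more lemmas.

\begin{lemma}\label{lem:marginal}
Let $V$ belong to one of the four models, and let $0<|m_{V,\theta}|<1$. For every probability vector $\nu\ge m_{V,\theta}$, the same model contains a simple $W$ with marginal $\nu$ such that $W\approx^{S\times\theta}V$.
\end{lemma}

\begin{proof}
Let $J(f)=V(f[\theta]0)$ and $K(f)=\sigma_V(f[\theta]0)$. For acts $f$ and $g$, put
\[
B(f,g)=\nu\cdot g+J(f-g),\qquad M(f,g)=\nu\cdot g+K(f-g).
\]
The slopes of $J$ and $K$ in coordinate $s$ lie between $0$ and $m(s)\le\nu(s)$. So $B$ and $M$ are nondecreasing in both arguments. Adding an act $k$ to both arguments adds $\nu\cdot k$ to each. Take three distinct signals $\tau_1,\tau_2,\tau_3$ other than $\theta$, write $f=f^*|\theta$ and $g_i=f^*|\tau_i$, and define
\[
W(f^*)=\begin{cases}
B(f,g_1)&\text{if $V$ is concave},\\
\med\{B(f,g_1),\ B(f,g_2),\ M(f,g_3)\}&\text{otherwise}.
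\end{cases}
\]
Then $W$ is in the same model as $V$, satisfies \eqref{eq:simple} with $\nu$, and has $W(f[\theta]0)=J(f)$. This gives (A1) and settles the concave case.

In the other case, let $h$ be an act. Replacing $f$ by $f+th$ raises each entry of the median by at most $tK(h)$, so $\sigma_W(h[\theta]0)\le K(h)$. For the reverse inequality, take $f=g_3=0$, $g_1=-1$ and $g_2=1$. The three entries are
\[
-1+J(1)\le|m|-1<0,\qquad1+J(-1)\ge1-|m|>0,\qquad0.
\]
Near this point the median is the third entry. So replacing $f=0$ by $th$, for small $t>0$, changes $W$ by exactly $tK(h)$. This proves (A2).
\end{proof}

For distinct states $s,s'$, call $m(s')e_s-m(s)e_{s'}$ the \emph{balanced trade} of $(V,\theta)$ on $\{s,s'\}$. Its sign plays no role.

\begin{lemma}\label{lem:span}
If every balanced trade of $(V,\theta)$ is neutral for $V_\theta$, then $V_\theta(f)=m\cdot f/|m|$.
\end{lemma}

\begin{proof}
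Since $m\ne0$, the balanced trades span $\{h:m\cdot h=0\}$. This space contains $f-x$ for $x=m\cdot f/|m|$. Hence $V_\theta(f)=V_\theta(x)=x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{(Necessity.)} Agreement on $S\times\theta$ implies $m_{V,\theta}=m_{W,\theta}$, which gives IIS. Under CML, $h$ is neutral if and only if $m\cdot h=0$. Agreement on $\{s,s'\}\times\Theta$ preserves $m(s)$ and $m(s')$, which gives RC. Proposition \ref{prop:isu} gives ISU.\medskip

\textbf{(Sufficiency.)} Let the rule satisfy the three axioms, and let $\theta\in\Theta_V$.\medskip

\emph{Step 1: $V$ is simple and $|m|=1$.} By IIS and ISU, Theorem \ref{thm:scope} applies to $U=V_\theta$ on the domain of simple members of $\cV$. Its first condition gives $V_\theta(f)=m\cdot f$. So does its second, because a simple $V$ for which $S\times\theta$ is certain has only one relevant prior.\medskip

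\emph{Step 2: $|m|<1$.} Here $V$ need not be simple. Fix distinct $s,s'$ with $m(s)+m(s')>0$, and a third state $r$. Put $\nu=m+(1-|m|)e_r$ and take $W$ from Lemma \ref{lem:marginal}. Then $W\in\cV$, and $W_\theta=V_\theta$ by IIS.

Choose an injection $\pi:\Theta\to\Theta\setminus\theta$. Let $Tf^*$ equal $f^*$ outside $r\times\Theta$, and let
\[
(Tf^*)(r,\tau)=\min\{f^*(r,\theta),\,f^*(r,\pi(\tau))\}\quad\text{for all }\tau\in\Theta.
\]
Each coordinate of $T$ is nondecreasing, concave and positively homogeneous, and $T(f^*+g)=Tf^*+g$ for all acts $g$. So $W'=W\circ T$ belongs to $\cV$ and is simple with marginal $\nu$.

If $h^*$ vanishes on $r\times\Theta$, then $Th^*=h^*$ and $T(f^*+th^*)=Tf^*+th^*$. Moreover, by taking $f^*(r,\theta)$ large we can give $Tf^*$ any prescribed values on the finitely many cells on which $W$ depends. Hence $W'\approx^{(S\setminus r)\times\Theta}W$. In particular, $m_{W',\theta}$ equals $m$, and thus $\nu$, outside $r$. Also
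\[
W'(-\one_{(r,\theta)})=W(-\one_{r\times\Theta})=-\nu(r),
\]
so $m_{W',\theta}(r)\ge\nu(r)$. Since $W'$ has marginal $\nu$, we conclude that $m_{W',\theta}=\nu$.

By Step 1, $W'_\theta(f)=\nu\cdot f$. The balanced trade of $(V,\theta)$ on $\{s,s'\}$ is therefore neutral for $W'_\theta$, and by RC it is neutral for $W_\theta=V_\theta$. Balanced trades on the remaining pairs are zero, so Lemma \ref{lem:span} gives the CML formula.\medskip

Steps 1 and 2 prove the theorem for simple domains. From now on, $\cV$ is a whole model.\medskip

\emph{Step 3: isolating two states.} Call a linear map $L$ of $\R^\Omega$ onto itself a \emph{substitution} if each coordinate of $Lf^*$ is a fixed finite convex combination of coordinates of $f^*$. For such a map, $V\circ L\in\cV$, and $\sigma_{V\circ L}=\sigma_V\circ L$ because $L$ is onto.

Fix distinct states $s,s',r$. Let $A=\{s,s'\}\times\theta$, and choose an injection $\rho:\Omega\setminus A\to r\times(\Theta\setminus\theta)$. For $\lambda\in[0,1)$, define
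\begin{align*}
(Lf^*)(\omega)&=\begin{cases}f^*(\omega)&\text{if }\omega\in S\times\theta,\\ f^*(\rho(\omega))&\text{otherwise},\end{cases}\\
(L_\lambda f^*)(\omega)&=\begin{cases}f^*(\omega)&\text{if }\omega\in A,\\ (1-\lambda)f^*(\rho(\omega))+\lambda f^*(r,\theta)&\text{otherwise}.\end{cases}
\end{align*}
These are substitutions. Put $X=V\circ L$ and $Y^\lambda=V\circ L_\lambda$. If $h^*$ vanishes outside $S\times\theta$, then $Lh^*=h^*$. If it vanishes outside $\{s,s'\}\times\Theta$, then $Lh^*=L_\lambda h^*=h^*\one_A$. Therefore
\begin{equation}\label{eq:chain}
V\approx^{S\times\theta}X\approx^{\{s,s'\}\times\Theta}Y^\lambda.
\end{equation}
With $b=\max_{p\in\cP_V}p(\Omega\setminus A)$, we also have
\begin{equation}\label{eq:weights}
m_{Y^\lambda,\theta}=m(s)e_s+m(s')e_{s'}+\lambda b\,e_r.
\end{equation}

Suppose that $0<m(s)+m(s')<1$. By \eqref{eq:weights} and Step 2, the balanced trade on $\{s,s'\}$ is neutral for $Y^0_\theta$. By \eqref{eq:chain}, RC and IIS, it is neutral for $V_\theta$. We have proved the following, for every $V\in\cV$ and $\theta\in\Theta_V$:
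\begin{equation}\label{eq:small}
\text{if }m(s)+m(s')<1,\text{ then the balanced trade on }\{s,s'\}\text{ is neutral for }V_\theta.
\end{equation}

\emph{Step 4: two boundary cases.} Suppose that $m(r)=1$ for some state $r$. As $\theta$ is not exceptional, $m=e_r$. Construct $X$ as in Step 3 with this $r$. Then $\sigma_X(\one_{(S\setminus r)\times\Theta})=\sigma_V(\one_{(S\setminus r)\times\theta})=0$, so $X$ is simple. Step 1 and IIS give the CML formula.

Suppose instead that some event $\{s,s'\}\times\theta$ is $V$ certain. As $\theta$ is not exceptional, $|m|\le1$. Every relevant prior has $p(\cdot,\theta)\le m$ and $|p(\cdot,\theta)|=1$, so $p(\cdot,\theta)=m$. Thus $V$ is simple and Step 1 applies.\medskip

\emph{Step 5: all other cases.} Now every coordinate of $m$ is less than one, and no event $\{s,s'\}\times\theta$ is $V$ certain. By \eqref{eq:small} and Lemma \ref{lem:span}, it remains to treat a pair with $m(s)+m(s')\ge1$. Both weights are then positive, and in Step 3 we have $b>0$. Choose $\lambda\in(0,1)$ with
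\[
\lambda b+\max\{m(s),m(s')\}<1.
\]
The vector \eqref{eq:weights} has three positive coordinates, each less than one, so $\theta\in\Theta_{Y^\lambda}$. Apply \eqref{eq:small} to $Y^\lambda$ and the pairs $\{s,r\}$ and $\{s',r\}$. It shows that
\[
h=\lambda b\,e_s-m(s)e_r\qquad\text{and}\qquad h'=\lambda b\,e_{s'}-m(s')e_r
\]
are neutral for $Y^\lambda_\theta$. Hence so is
\[
\frac{m(s')h-m(s)h'}{\lambda b}=m(s')e_s-m(s)e_{s'}.
\]
By \eqref{eq:chain}, RC and IIS, this trade is neutral for $V_\theta$. The proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:original}]
On these domains (A1) implies (A2), so IIS$_0$ is IIS. CML satisfies ISU$_0$ by Proposition \ref{prop:isu}. It satisfies RC$_0$ because $V_\theta(w+h)=w$ exactly when $m\cdot h=0$.

For the converse, let $U=V_\theta$. A closed convex set that contains a line is invariant under translation along that line. Applying this to the sets $\{U\ge w\}$ shows that
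\begin{equation}\label{eq:line}
h\text{ is neutral for }U\text{ whenever }U(w+th)\ge w\text{ for all }w,t\in\R.
\end{equation}

We claim that $D(f)=U(f)-m\cdot f$ is nondecreasing. By IIS$_0$ and ISU$_0$, $(W,U)$ satisfies (a) for all $W\in[V]$. If $|m|<1$, then $S\times\theta$ is not certain, and \eqref{eq:linear} gives $U(f_0)<V^y(f_0)$ for every $f_0$ and all large $y$. The first case of Lemma \ref{lem:local} proves the claim.

Let $|m|=1$. We first show that $D\ge0$. If $S\times\theta$ is certain, then $V^x(f)=m\cdot f$, and this follows from Lemma \ref{lem:between}. If it is not, then $D(f_0)<0$ implies $U(f_0)<V^y(f_0)$ for $y>\max f_0$, by \eqref{eq:linear}. So, by Lemma \ref{lem:local}, $D$ is locally nondecreasing wherever it is negative. Since $D$ vanishes at constants, the last-zero argument in the proof of Theorem \ref{thm:scope} gives $D\ge0$. Now \eqref{eq:line} shows that every $h$ with $m\cdot h=0$ is neutral. By Lemma \ref{lem:span}, $D=0$, and the claim holds.

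By Proposition \ref{prop:isu}, the claim implies axiom ISU. It also shows that, under the premise of RC, $V_\theta$ and $W_\theta$ are strictly increasing in the sense of RC$_0$. If a trade $h$ on $\{s,s'\}$ is neutral for $V_\theta$, then $V_\theta(w+th)=w$ for all $w$ and $t$. By RC$_0$ the same is true of $W_\theta$, and by \eqref{eq:line} $h$ is neutral for $W_\theta$. Exchanging $V$ and $W$ gives RC. Theorem \ref{thm:main} now applies.
\end{proof}

\subsection{Appendix B: Other Proofs}

\begin{proof}[Proof of Proposition \ref{prop:exceptional}]
Suppose first that $m_{V,\theta}(s)=1$. For this fixed $s$, modify CML by replacing the weight of $s$ with $2$, before normalizing, in every problem where that weight equals $1$. The new weight of each state is a function of its old weight, so IIS and RC hold. If a simple preference gives $s$ weight $1$, it gives the other states weight $0$, so its update is unchanged and ISU holds. At $(V,\theta)$ another state has positive weight, so the update changes.

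Suppose next that $\{s,s'\}\times\theta$ is $V$ certain. Since $|m|>1$, both $m(s)$ and $m(s')$ are positive, and $V$ is not simple. Change CML only at $(V,\theta)$, to expected utility under any other belief with support $\{s,s'\}$. Axiom ISU is unaffected. Only $V$ itself agrees with $V$ on a $V$ certain event, and both $S\times\theta$ and $\{s,s'\}\times\Theta$ are $V$ certain. On every other pair of states the neutral trades are the same as under CML. So IIS and RC hold.
\end{proof}

Finally, each of the following rules differs from CML on every domain and satisfies the two axioms named.\medskip

\textbf{Axiom IIS and Axiom RC.} Use expected utility with belief proportional to $m(s)^2$. The verification is the same as for CML.\medskip

\textbf{Axiom IIS and Axiom ISU.} Let $V_\theta(f)=m\cdot f+(1-|m|)\min f$ if $|m|\le1$, and use CML otherwise. The update depends only on $m$, and Proposition \ref{prop:isu} gives ISU.\medskip

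\textbf{Axiom RC and Axiom ISU.} Use expected utility with belief proportional to $\sigma_V(\one_{s\times\Theta})$. Agreement on $\{s,s'\}\times\Theta$ preserves the weights of $s$ and $s'$, which gives RC. For simple $V$ the belief is $\mu\ge m$, which gives ISU.

\end{document}
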